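# Pointwise strong consistency of nearest neighbor density estimators with measurable kernels on the unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n(z)$ be the nearest neighbor estimator of a density $f$ on $R^p$, based on a Borel probability density $K$ on the unit ball and on $k(n)$ neighbors, where $k(n)\to\infty$ and $k(n)=o(n)$. Moore and Yackel showed that $f_n$ inherits the consistency of bandwidth estimators when $K$ is bounded and nonincreasing along rays. We remove the monotonicity for consistency at a Lebesgue point with $f(z)>0$. For every bounded $K$, strong consistency of one corresponding bandwidth estimator implies that of $f_n(z)$, but not conversely. Strong consistency of $f_n(z)$ is then equivalent to a series condition on $\{k(n)\}$ alone, which for nondecreasing sequences reads $k(n)/\log\log n\to\infty$. For unbounded $K$ we give a necessary and sufficient condition, assuming that $f$ is continuous and positive at $z$ and that $k(n)$ grows regularly. For $k(n)=[n^a]$, $0<a<1$, the condition is that $K$ be the sum of a square integrable function and a function with an integrable envelope over dyadic radial segments. Inheritance can fail for a kernel belonging to every $L^q$ with $q<2$.

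*AMS subject classifications.* 60F15, 62G07.

*Key words and phrases.* Nearest neighbor estimators, bandwidth estimators, measurable kernels, unbounded kernels, strong consistency.

## 1. Introduction

Let $X_1,X_2,\dots$ be a random sample from a density $f$ on $R^p$. Write $\lambda$ for Lebesgue measure, $B$ for the open unit ball, and $v=\lambda(B)$. By a *kernel* we mean any Borel probability density $K$ vanishing off $B$. If $R(n,k)$ is the $k$th smallest of $|z-X_1|,\dots,|z-X_n|$, put

$$\hat f_{n,r}(z)=\frac1{nr^p}\sum_{i=1}^nK\Big(\frac{z-X_i}{r}\Big),\qquad f_{n,k}(z)=\hat f_{n,R(n,k)}(z).$$

The *nearest neighbor estimator* is $f_n=f_{n,k(n)}$, where the integers $1\le k(n)\le n$ satisfy

$$k(n)\to\infty,\qquad k(n)/n\to0. \tag{1.1}$$

A corresponding *bandwidth estimator*, in the sense of Rosenblatt (1956) and Parzen (1962), is $\hat f_n=\hat f_{n,r(n)}$ with nonrandom $r(n)$ such that

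$$0<\liminf nr(n)^p/k(n)\le\limsup nr(n)^p/k(n)<\infty. \tag{1.2}$$

Giving $K$ bounded nonzero values on the sphere $|u|=1$ adds to $f_n$ one nonnegative term of order $1/(nR(n,k(n))^p)$, and changes none of our conclusions.

The estimator $f_n$ with the uniform kernel is due to Loftsgaarden and Quesenberry (1965). Wagner (1973) proved its pointwise strong consistency when $k(n)/\log n\to\infty$, and Devroye and Wagner (1977) proved its uniform strong consistency for uniformly continuous $f$ under the same condition. At a single point the critical order is $\log\log n$, by the work of Kiefer (1972). Biau and Devroye (2015) give an account of the subject.

Moore and Yackel (1977) introduced general kernels. Their Theorem 1.1 transfers consistency to $f_n$ from the bandwidth estimators with $k(n)=\alpha nr(n)^p$, $\alpha>0$, taken both with $K$ and with the uniform kernel. It requires $K$ to be bounded and to satisfy

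$$K(su)\ge K(u)\quad\text{for all } u \text{ and } 0\le s\le1, \tag{1.3}$$

which allows $f_n$ to be trapped between bandwidth estimators.

Other almost sure results at the $\log\log n$ level also place regularity conditions on the kernel. This is so for Deheuvels (1974) on bandwidth estimators and for the law of the iterated logarithm of Ralescu (1995). It is also so for the bounds of Dony and Einmahl (2009), which, like those of Einmahl and Mason (2005), hold uniformly in the bandwidth and rest on covering numbers. For a kernel that is merely bounded, one can condition on the radius, as Mack and Rosenblatt (1979) do, and obtain strong consistency when $k(n)/\log n\to\infty$. We know of no earlier result that does better for this class, and of no earlier characterization for unbounded kernels.

This paper removes (1.3) from the pointwise part of the Moore–Yackel theorem and replaces its sufficient condition by an exact one. Uniform consistency is not considered. Let $\kappa_j=\min\{k(n):2^j\le n<2^{j+1}\}$, and consider the condition

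$$\sum_j e^{-\varepsilon\kappa_j}<\infty\quad\text{for every }\varepsilon>0, \tag{1.4}$$

which has the form of the strong law criterion of Prokhorov (1959). It holds if $k(n)/\log\log n\to\infty$, and the converse is true when $k(n)$ is nondecreasing.

**THEOREM 1.1.** *Let $K$ be a bounded kernel, $f$ any density, and $z$ a Lebesgue point of $f$. Assume* (1.1) *and* (1.2).

(a) *If* (1.4) *holds and $k(n)/n\le\delta_n\to0$, then with probability* 1
$$\max_{k(n)\le k\le\delta_nn}|f_{n,k}(z)-f(z)|\to0 .$$

(b) *If $f(z)>0$, and either $f_n(z)$ or $\hat f_n(z)$ converges to $f(z)$ with probability* 1, *then* (1.4) *holds.*

*Hence, when $f(z)>0$, strong consistency of $f_n(z)$ is equivalent to* (1.4) *and is implied by strong consistency of $\hat f_n(z)$.*

Only one bandwidth sequence is needed, and the uniform kernel no longer appears. Part (a) applies at almost every $z$ and covers data-dependent choices of $k$ in the stated range. Convergence in probability needs no transfer, since both estimators have it under the hypotheses of the theorem.

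The last implication cannot be reversed. Theorem 2.1 shows that, for nondecreasing $k(n)$ and $r(n)^p=\alpha k(n)/n$, the estimator $\hat f_n(z)$ is strongly consistent for all bounded kernels exactly when $\liminf k(n)/\log n>0$. The source of the difference is simple. While $n$ runs from $N$ to $2N$, the bandwidth may take $N$ values. The nearest neighbor radius is always the distance to a nearby observation, and so takes only about $k$ values.

For unbounded kernels the answer depends on how the large values of $K$ are spread along rays. For $u\in B$, $u\neq0$, let $J(u)$ be that one of the radial segments
$$\{su/|u|:2^{-m-1}\le s<2^{-m}\},\qquad m=0,1,\dots,$$
which contains $u$. Let $d_t(u)$ be the proportion of the length of $J(u)$ on which $K>t$, and define

$$\phi(t)=t\int_B\min\{1,t\,d_t(u)\}\,du .$$

Given $\{k(n)\}$, let $w_i=\max(1,\#\{j:2^i\le k(2^j)<2^{i+1}\})$. Call $\{k(n)\}$ *regular* if it is nondecreasing, satisfies (1.1) and $\limsup k(2n)/k(n)<2$, and for some constant $C$

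$$w_h\le Cw_i,\qquad 2^{-i}(1+\log w_i)\le C\,2^{-h}(1+\log w_h),\qquad 0\le h\le i. \tag{1.5}$$

Apart from initial terms, examples are the integer parts of $n^a$ and $\exp((\log n)^a)$ for $0<a<1$, of $(\log n)^\beta$ for $\beta>0$, and of $\log\log n\,\log\log\log n$. Nearly linear sequences such as $[n/\log n]$ are excluded.

**THEOREM 1.2.** *Let $K$ be any kernel, let $\{k(n)\}$ be regular, and let $f$ be continuous and positive at $z$. Then $f_n(z)\to f(z)$ with probability* 1 *if and only if*

$$\sum_j\big\{e^{-\varepsilon k(2^j)}+\phi(\varepsilon k(2^j))\big\}<\infty\quad\text{for every }\varepsilon>0. \tag{1.6}$$

*If* (1.6) *fails, then $\limsup f_n(z)>f(z)$ with probability* 1.

For a function $H\ge0$ on $B$, let $H^*(u)$ be the essential supremum of $H$ on $J(u)$ with respect to length, with $H^*=0$ off $B$.

**COROLLARY 1.1.** *Let $f$ be continuous and positive at $z$. Suppose that for large $n$ either $k(n)=[n^a]$ with $0<a<1$, in which case put $\gamma=0$, or $k(n)=[(\log n)^\beta]$ with $\beta>0$, in which case put $\gamma=1/\beta$. Then $f_n(z)$ is strongly consistent if and only if $K=K_1+K_2$ with $K_1,K_2\ge0$ and*
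$$K_1\in L^{2+\gamma},\qquad K_2^*\in L^{1+\gamma}.$$
*For $K$ satisfying* (1.3) *this means $K\in L^{1+\gamma}$. For $K$ radially symmetric and bounded near the origin it means $K\in L^{2+\gamma}$.*

Thus when $p=1$ and $k(n)=[n^a]$, the kernel proportional to $|u|^{-0.99}$ gives strong consistency, while the arcsine kernel $\pi^{-1}(1-u^2)^{-1/2}$ does not. The exponents are those of the complete convergence theorems of Hsu and Robbins (1947), Erdős (1949), Spitzer (1956) and Baum and Katz (1965).

Section 2 treats bandwidth estimators, and Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2 and its corollary. It ends by showing that the transfer from $\hat f_n$ to $f_n$ can fail for unbounded kernels.

## 2. Pointwise consistency of bandwidth estimators

Fix $z$, and write $Z_i=z-X_i$, $b=f(z)$ and $F(r)=P\{|Z_1|\le r\}$. The argument $z$ will often be omitted. The letter $H$ denotes a nonnegative integrable Borel function vanishing off $B$, with integral $\|H\|$. We put
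$$S_H(n,r)=\sum_{i\le n}H(Z_i/r),$$
and a superscript $H$ on an estimator means that $K$ is replaced by $H$. The positive constants $c,C$ may change from line to line, but do not depend on the sample size or the number of neighbors.

If $z$ is a Lebesgue point and $H$ is bounded, then as $r\to0$

$$r^{-p}F(r)\to bv,\qquad r^{-p}EH(Z_1/r)=\int H(u)f(z-ru)\,du\to b\|H\|. \tag{2.1}$$

**LEMMA 2.1.** *Let $H$ be bounded, $z$ a Lebesgue point, and $\varepsilon>0$. There are $c,r_0>0$ such that for $r\le r_0$ and $N\ge1$,*
$$P\Big\{\max_{N\le n\le4N}\big|\hat f^H_{n,r}-b\|H\|\big|>\varepsilon\Big\}\le2\exp(-cNr^p).$$

PROOF. For small $r$, (2.1) shows that $E\hat f^H_{n,r}$ is within $\varepsilon/2$ of $b\|H\|$ and that $H(Z_1/r)$ has variance at most $Cr^p$. The event then requires a centered partial sum of at most $4N$ bounded terms to exceed $\varepsilon Nr^p/2$ in absolute value. Apply the maximal form of Bernstein's inequality. ∎

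**THEOREM 2.1.** *Let $z$ be a Lebesgue point with $f(z)>0$, and assume* (1.1) *and* (1.2).

(a) *If $\liminf k(n)/\log n>0$, then $\hat f_n(z)\to f(z)$ with probability* 1 *for every bounded kernel.*

(b) *Suppose that $k(n)$ is nondecreasing, $r(n)^p=\alpha k(n)/n$ for some $\alpha>0$, and $\liminf k(n)/\log n=0$. Then there is a kernel, proportional to the indicator of a radially symmetric set, such that with probability* 1, *$\hat f_n(z)=0$ infinitely often.*

PROOF. (a) For some $a>0$ we have $nr(n)^p\ge a\log n$ for large $n$. First let $H$ be continuous on $R^p$. Given $\varepsilon>0$, choose $q>1$ such that $q^p\le1+\varepsilon$ and $|H(su)-H(u)|\le\varepsilon$ for all $u$ and $1\le s\le q$. Let $r'(n)$ be the smallest integer power of $q$ not less than $r(n)$. Then
$$|S_H(n,r(n))-S_H(n,r'(n))|\le\varepsilon S_{1_B}(n,r'(n)).$$
Apply Lemma 2.1 to $H$ and to $1_B$, and sum over the small powers $r$ of $q$ with $Nr^p\ge(a/2)\log N$. The total is $O(N^{-c})$, which is summable along $N=2^j$. The Borel–Cantelli lemma, followed by $\varepsilon\to0$, gives $\hat f_n^H\to b\|H\|$ with probability 1.

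Now let $K\le M$. Given $\delta>0$, choose a continuous $H\le M$ such that $D=|K-H|$ has $\|D\|\le\delta$. For $s>0$ we have $e^{sD}\le1+D(e^{sM}-1)/M$. By (2.1), for large $n$,
$$P\{\hat f^D_n>\varepsilon\}\le\exp\big\{-nr(n)^p\big(s\varepsilon-2b\delta(e^{sM}-1)/M\big)\big\}.$$
Choose $s$ with $a(s\varepsilon-1)\ge2$, and then $\delta\le\varepsilon$ with $2b\delta(e^{sM}-1)/M\le1$. The bound is at most $n^{-2}$. Hence $\limsup|\hat f_n-b|\le(1+b)\varepsilon$ with probability 1.

(b) Fix $m\ge1$ and put $\delta=2^{-m-2}$. For a set $O\subset B$, say that $n$ is *covered* if each of the points $Z_i/r(n)$, $i\le n$, which lies in $B$ lies in $O$. We construct a radially symmetric $O$ with $\lambda(O)\le2\delta v$ such that, with probability at least $1-1/m$, some $n\ge m$ is covered.

Let $N\to\infty$ along a sequence on which $\kappa=k(2N)=o(\log N)$. There is a set $T$ of at least $N/\kappa$ integers in $(N,2N]$ on which $k(n)$ is constant. The bandwidths $r(n)$, $n\in T$, are distinct, and $r(n)^p\le\alpha\kappa/N$. By (2.1) and Chebyshev's inequality, with probability tending to 1 at most $C\kappa$ indices $i\le2N$ satisfy $|Z_i|^p\le\alpha\kappa/N$.

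Cut $B$ into $L$ concentric shells of equal volume. Include each shell in $O$ with probability $\delta$, independently of the other shells and of the sample. The numbers $|Z_i|/r(n)$, $i\le2N$, $n\in T$, are almost surely distinct. So for fixed $N$, with probability tending to 1 as $L\to\infty$, the corresponding points of $B$ occupy different shells.

Given a sample with both properties, the members of $T$ are covered independently, each with probability at least $\delta^{C\kappa}$. The chance that none is covered is at most $\exp(-\delta^{C\kappa}N/\kappa)$, which tends to 0. Taking $N\geq m$ and then $L$ large, we make the overall probability that none is covered at most $1/(4m)$. By Markov's inequality, its conditional probability given $O$ exceeds $1/m$ with probability at most $1/4$, and $\lambda(O)>2\delta v$ with probability at most $1/2$. Some realization $O_m$ therefore has the required properties.

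The union of the $O_m$ has measure at most $v/2$. Let $K$ be the normalized indicator of its complement in $B$. For every $m$, the probability that $\hat f_n=0$ for some $n\ge m$ is at least $1-1/m$, and (b) follows. ∎

## 3. Results for bounded kernels

The following inequality takes the place of the monotone comparison of Moore and Yackel. It holds for every $H$, bounded or not.

**LEMMA 3.1.** *Let $N\ge2$, $0<r_-<r_+$, and let $G$ be a Borel set of real numbers. The probability that $R(n,k)\in[r_-,r_+]$ and $f^H_{n,k}\in G$ for some $n\in[N,2N]$ and some $k\le n$ is at most*
$$2N\int_{r_-}^{r_+}P\Big\{\frac{S_H(n-1,r)}{nr^p}\in G\text{ for some }n\in[N,2N]\Big\}\,dF(r).$$

PROOF. Each $R(n,k)$ equals $|Z_l|$ for some $l\le n$. Condition on $Z_l$, and let $r=|Z_l|$. Since $H$ vanishes on the unit sphere, $Z_l$ contributes nothing to $S_H(n,r)$. The sums $S_H(n,r)$, $n\ge l$, therefore have the joint law that $S_H(n-1,r)$, $n\ge l$, have unconditionally. Integrate over $r$ and sum over $l\le2N$. ∎

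**THEOREM 3.1.** *Let $H$ be bounded, $z$ a Lebesgue point, and $\varepsilon>0$. There are $c,C,\delta>0$ such that for all positive integers $\kappa$ and $N$,*
$$P\big\{\,|f^H_{n,k}-b\|H\||>\varepsilon\text{ for some }N\le n\le2N,\ \kappa\le k\le\delta N\big\}\le Ce^{-c\kappa}.$$

PROOF. It suffices to obtain the bound $C\kappa e^{-c\kappa}$ for the range $\kappa\le k\le2\kappa$ when $\kappa\le\delta N$, since we may then sum over $\kappa,2\kappa,4\kappa,\dots$. Take $\delta<1/4$, and choose $r_\pm$ with
$$F(r_-)=\kappa/(4N),\qquad F(r_+)=4\kappa/N .$$
By Chernoff's bounds, outside an event of probability $2e^{-c\kappa}$, fewer than $\kappa$ of $|Z_1|,\dots,|Z_{2N}|$ are at most $r_-$, and at least $2\kappa$ of $|Z_1|,\dots,|Z_N|$ are at most $r_+$. All the radii $R(n,k)$ in question then lie in $[r_-,r_+]$.

*Case* 1. $b=0$. Then $f^H_{n,k}\le8(\sup H)F(r_-)/r_-^p$. The ratio $F(r)/r^p$ tends to 0 with $F(r)$: this follows from (2.1) for small $r$, and is obvious for $r$ bounded away from 0. So $f^H_{n,k}\le\varepsilon$ if $\delta$ is small.

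*Case* 2. $b>0$. If $\delta$ is small, then $r_+$ is small, $N\ge1/\delta$ is large, and $Nr_-^p\ge c\kappa$. Use Lemma 3.1 with $G=\{x:|x-b\|H\||>\varepsilon\}$. We have $S_H(n-1,r)/(nr^p)=(1-1/n)\hat f^H_{n-1,r}$. Hence Lemma 2.1, with $N-1$ and $\varepsilon/2$, bounds the integrand by $2e^{-c\kappa}$. Finally, $2NF(r_+)=8\kappa$. ∎

**THEOREM 3.2.** *Let $K$ be any kernel and $z$ a Lebesgue point with $b>0$. Assume* (1.1) *and* (1.2). *If* (1.4) *fails, then with probability* 1 *both $\limsup f_n>b$ and $\limsup\hat f_n>b$.*

PROOF. Suppose $\sum e^{-\varepsilon\kappa_j}=\infty$, and choose $n_j\in[2^j,2^{j+1})$ with $k(n_j)=\kappa_j$. Let $0<\eta<1/2$. Define $m_j$ and $s_j$ as follows.

- For $f_n$, put $m_j=\kappa_j$ and choose $s_j$ with $n_jF(s_j)=(1-\eta)m_j$.
- For $\hat f_n$, put $s_j=r(n_j)$ and $m_j=\lceil n_jF(s_j)/(1-\eta)\rceil$.

In both cases $s_j\to0$, $m_j\to\infty$, and $m_j\le C\kappa_j$ for large $j$, with $C$ independent of $\eta$. Moreover,

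$$m_j/(n_js_j^p)\to bv/(1-\eta). \tag{3.1}$$

Let $A_j$ be the event that exactly $m_j$ indices $i\in(\eta n_j,n_j]$ have $|Z_i|\le s_j$. The number of such indices is binomial. Its success probability tends to 0, and its mean is asymptotic to $\theta m_j$, where $\theta=(1-\eta)^2$. Stirling's formula gives
$$\log P(A_j)=-m_j(\theta-1-\log\theta+o(1)).$$
Fix $\eta$ so small that $P(A_j)\ge e^{-\varepsilon\kappa_j}$ for large $j$. If $2^{1-L}\le\eta$, the ranges $(\eta n_j,n_j]$ are disjoint for $j$ in a residue class modulo $L$. Restrict $j$ to a class on which $\sum P(A_j)=\infty$. The $A_j$ are then independent.

Choose a bounded $H\le K$ with $\|H\|>1-\eta/2$. Let $\rho_j$ be the radius used by the estimator at time $n_j$, that is, $R(n_j,\kappa_j)$ or $s_j$. On $A_j$ we have $\rho_j\le s_j$. Let $\Lambda=\{i\le n_j:|Z_i|<\rho_j\}$, and let $\mathcal G_j$ be generated by $\Lambda$ and the $Z_i$ with $i\le n_j$, $i\notin\Lambda$.

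Both $\rho_j$ and $A_j$ are $\mathcal G_j$-measurable, because on $\{\rho_j\le s_j\}$ every index in $\Lambda$ satisfies $|Z_i|\le s_j$. Given $\mathcal G_j$, the $Z_i$, $i\in\Lambda$, are independent, with the law of $Z_1$ restricted to the ball of radius $\rho_j$. On $A_j$ there are at least $m_j-1$ of them. By (2.1), the conditional mean of $H(Z_i/\rho_j)$ tends to $\|H\|/v$, uniformly on $A_j$. Chebyshev's inequality now shows that
$$A_j'=A_j\cap\{S_H(n_j,\rho_j)\ge(1-\eta/2)m_j/v\}$$
satisfies $P(A_j\setminus A'_j)=o(P(A_j))$.

Put $a_J=\sum_{j\le J}P(A_j)$. Independence gives $a_J^{-1}\sum_{j\le J}1_{A_j}\to1$ in probability. The last estimate shows that the same is true with $A_j'$ in place of $A_j$. Therefore $A_j'$ occurs infinitely often with probability 1. By (3.1), the upper limit of the estimator is at least $b(1-\eta/2)/(1-\eta)>b$. ∎

PROOF OF THEOREM 1.1. For (a), apply Theorem 3.1 with $N=2^j$ and $\kappa=\kappa_j$, and use the Borel–Cantelli lemma. Part (b) is contained in Theorem 3.2. ∎

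Taking $N=n$ in Lemma 2.1 and Theorem 3.1 gives the convergence in probability mentioned in Section 1.

## 4. Results for general kernels

Two elementary facts will be used. Since $d_t$ is nonincreasing in $t$,

$$\phi(t')\le(t'/t)^2\phi(t),\qquad t'\ge t. \tag{4.1}$$

Next, the polar volume factor varies by at most $2^{p-1}$ along a segment. So for any Borel union $D$ of segments,

$$2^{1-p}\int_Dd_t\le\lambda(D\cap\{K>t\})\le2^{p-1}\int_Dd_t . \tag{4.2}$$

The first lemma is a weighted result of Baum–Katz type, proved by truncation in the manner of Fuk and Nagaev (1971).

**LEMMA 4.1.** *Let $w_i\ge1$ be any sequence, and put $\psi_i=1+\log w_i$. Suppose that $2^{-i}\psi_i\to0$ and that $2^{-i}\psi_i\le C_02^{-h}\psi_h$ for $h\le i$. Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and nonnegative, with*
$$\sum_{h\ge0}w_{h+g}2^hP\{Y>2^h\}<\infty\quad\text{for every integer }g\ge0 .$$
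*Then for every $\varepsilon>0$,*
$$\sum_iw_iP\{Y_1+\dots+Y_{2^i}>2^i(EY+\varepsilon)\}<\infty .$$

PROOF. The hypothesis implies $EY<\infty$. Put $A=3/\varepsilon$, choose $g$ with $2^g\ge2AC_0$, and let $a_h=w_{h+g}2^hP\{Y>2^h\}$. For large $i$ write $m=2^i$, $s=A\psi_i/m$ and $Y'=Y1\{Y\le2^{i-g}\}$. Since $\sum_iw_i2^iP\{Y>2^{i-g}\}<\infty$, it suffices to prove that $\sum_iw_iP\{T>\varepsilon m\}<\infty$, where $T=\sum_{l\le m}(Y_l'-EY')$.

If $2^h<Y'\le2^{h+1}$, then $h+g\le i$. In that case $sY'\le2AC_02^{-g}\psi_{h+g}\le\psi_{h+g}$, so that $e^{sY'}\le e\,w_{h+g}$. The function $\chi(x)=e^x-1-x$ is nonnegative, and is at most $x\min(1,x)e^x$ for $x\ge0$. Hence
$$V=mE\chi(sY')\le Cms\Big\{s+\sum_{h\le i}\min(1,s2^h)a_h\Big\}.$$
Since $s\to0$ and $\sum a_h<\infty$, this gives $V\le\psi_i$ for large $i$. It also gives $V\le C\psi_i^2x_i$, where the sequence $x_i=2^{-i}+\sum_{h\le i}2^{h-i}a_h$ is summable.

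Now $Ee^{sT}\le e^V$ and $ET=0$, so $E\chi(sT)\le e^V-1\le Ve^V$. Also $\chi(s\varepsilon m)=\chi(3\psi_i)\ge e^{3\psi_i}/2$. By Markov's inequality,
$$P\{T>\varepsilon m\}\le C\psi_i^2x_ie^{-2\psi_i}\le Cx_i/w_i .\qquad∎$$

The next two lemmas separate the segments on which the large values of $K$ are sparse from those on which they are dense. Splitting a set according to the size of its sections is an idea from the strong law for $U$-statistics; see Latała and Zinn (2000).

**LEMMA 4.2.** *Let $w_i\ge1$ satisfy $w_h\le Cw_i$ for $h\le i$, and suppose that $\sum_hw_{h+g}\phi(2^h)<\infty$ for every $g\ge0$. Then $K=K_1+K_2$ with nonnegative Borel functions $K_1,K_2$ such that, for every $g\ge0$,*

$$\sum_hw_{h+g}4^h\lambda\{K_1>2^h\}<\infty,\qquad\sum_hw_{h+g}2^h\lambda\{K_2^*>2^h\}<\infty. \tag{4.3}$$

PROOF. For $i\ge0$ let $E_i=\{2^i<K\le2^{i+1}\}$ and $D_i=\{2^id_{2^i}>1\}$. Let $K_2$ equal $K$ on $\bigcup_i(E_i\cap D_i)$ and 0 elsewhere, and let $K_1=K-K_2$. Each $D_i$ is a union of segments. The definition of $\phi$ and (4.2) give
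$$\lambda(D_i)\le2^{-i}\phi(2^i),\qquad\lambda(E_i\setminus D_i)\le2^{p-1}4^{-i}\phi(2^i).$$
Furthermore,
$$\{K_1>2^h\}\subset\bigcup_{i\ge h}(E_i\setminus D_i),\qquad\{K_2^*>2^h\}\subset\bigcup_{i\ge h}D_i .$$
Insert these bounds in (4.3), use $w_{h+g}\le Cw_{i+g}$, and sum first over $h\le i$. ∎

From now on $f$ is continuous and positive at $z$, so that $b/2\le f\le2b$ near $z$. Write $N=2^j$ and $k_j=k(N)$, and define $r_j$ by $Nbv\,r_j^p=k_j$.

**LEMMA 4.3.** *Assume* (1.1), *and let $1/2<c_1<c_2<1$ and $0<\varepsilon\le1$. Let $A_j$ be the event that there are $l\in(N/2,3N/4]$ and $l'\in(3N/4,N]$ with*
$$c_1r_j\le|Z_l|\le c_2r_j,\qquad K(Z_{l'}/|Z_l|)>\varepsilon k_j .$$
*Then $P(A_j)\ge c\min\{1,\phi(\varepsilon k_j)\}$ for all large $j$.*

PROOF. Write $k=k_j$ and $t=\varepsilon k$. Let $\ell(u)$ be the length of the set $\{s\in[c_1,c_2]:K(u/s)>t\}$, and put
$$\omega(u)=\min\{1,1/(k\ell(u))\},\qquad\Phi=k\int_B\min\{1,k\ell(u)\}\,du=k^2\int_B\omega\ell .$$
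The densities of $\xi_l=|Z_l|/r_j$ on $[c_1,c_2]$ and of $\zeta_{l'}=Z_{l'}/r_j$ on $B$ lie between constant multiples of $k/N$. Summing over the indices allowed in $A_j$, define
$$W=\sum_{l,l'}\omega(\zeta_{l'})\,1\{\xi_l\in[c_1,c_2],\ K(\zeta_{l'}/\xi_l)>t\}.$$
Then $c\Phi\le EW\le C\Phi$. Only pairs of terms sharing an index contribute to the variance of $W$.

- Identical terms contribute at most $EW$.
- Terms sharing only $l'$ contribute at most $Ck\int(k\omega\ell)^2\le C\Phi$.
- Terms sharing only $l$ contribute at most $Ck\int_{c_1}^{c_2}g(s)^2\,ds$, where $g(s)=k\int\omega(u)1\{K(u/s)>t\}\,du$. Here $g(s)\le k\lambda\{K>t\}\le1/\varepsilon$ and $k\int_{c_1}^{c_2} g=\Phi$, so this contribution is also at most $C\Phi$.

Consequently $P(A_j)\ge(EW)^2/EW^2\ge c\min(1,\Phi)$.

It remains to show that $\Phi\ge c\phi(t)$. On a fixed ray use the coordinate $y=\log|u|$. The volume element is $e^{py}dy$, and the segments become intervals $J$ of length $\log2$. Let $E$ be the set of $y$ at which $K>t$. Then $\ell(u)$ is at least half the measure of the part of $E$ in the window $[y-\log c_2,\,y-\log c_1]$, which has length $\Delta=\log(c_2/c_1)$.

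Divide each $J$ into a fixed number of intervals of length at most $\Delta/2$. One of them meets $E$ in measure at least $c\,d_t$, where $d_t$ has its value on $J$. The window contains this interval for all $y$ in an interval $I_J$ of length $\Delta/2$, lying within a bounded distance of $J$. Since $k\ge t$, we have $\min(1,k\ell)\ge c\min(1,td_t)$ on $I_J$. The intervals $I_J$ have bounded overlap, and $\int_{I_J}e^{py}dy\ge c\int_Je^{py}dy$. Sum over $J$ and integrate over the directions. ∎

PROOF OF THEOREM 1.2. Here $\kappa_j=k_j$. If (1.4) fails, then so does (1.6), and Theorem 3.2 applies. So assume (1.4), and write $R_n=R(n,k(n))$. By Theorem 3.1 and the Borel–Cantelli lemma, for each bounded $H$ we have with probability 1

$$f_n^H\to b\|H\|,\qquad k(n)/(nR_n^p)\to bv, \tag{4.4}$$

the second statement coming from $H=1_B$. Since $k_j\le k(n)\le2k_j$ for $N\le n\le2N$ and large $j$, it follows that with probability 1, for all large $j$,

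$$r_j/4\le R_n\le4r_j,\qquad N\le n\le2N. \tag{4.5}$$

*Necessity.* Suppose that $\sum\phi(\varepsilon k_j)=\infty$. By (4.1) we may take $\varepsilon\le1$. Let $\theta=\limsup k(2n)/k(n)$, so that $1\le\theta<2$, and fix $(\theta/2)^{1/p}<c_1<c_2<1$. By (4.4), eventually
$$R_{2N}<c_1r_j<c_2r_j<R_N .$$
Suppose then that $l\le N$ and $c_1r_j\le|Z_l|\le c_2r_j$. Consider the rank of $|Z_l|$ among $|Z_1|,\dots,|Z_n|$, minus $k(n)$. This integer is negative at $n=N$ and positive at $n=2N$, and it increases by at most 1 at each step. It therefore vanishes somewhere, so $R_n=|Z_l|$ for some $n\in[N,2N]$.

The events $A_j$ of Lemma 4.3 depend on disjoint sets of observations, and their probabilities have infinite sum. With probability 1 infinitely many of them occur. Hence, for infinitely many $n$, some $l'\le n$ has $K(Z_{l'}/R_n)>\varepsilon k(n)/2$. For these $n$ and any $M$,
$$f_n\ge f_n^{\min(K,M)}+\frac{\varepsilon k(n)/2-M}{nR_n^p}.$$
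Using (4.4) and letting $M\to\infty$, we obtain $\limsup f_n\ge b(1+\varepsilon v/2)$.

*Sufficiency.* Assume (1.6). Say that $j$ has *level* $i$ if $2^i\le k_j<2^{i+1}$. Since $k_{j+1}<2k_j$ eventually, every large level is attained, and $w_i$ is then the number of $j$ at level $i$. Condition (1.4) shows that $w_ie^{-\varepsilon2^{i+1}}$ is bounded for every $\varepsilon$, so $2^{-i}\log w_i\to0$. Together with (1.5), this shows that both $w_i$ and $2^iw_i$ satisfy the conditions on the weights in Lemma 4.1.

If $j$ has level $h+g$, then $\phi(2^h)\le4\phi(2^{-g-1}k_j)$ by (4.1). Thus Lemma 4.2 applies and gives $K=K_1+K_2$. Put
$$H_1=K_11\{K_1>M\},\qquad H_2=K_21\{K_2>M\}.$$
Then $K-H_1-H_2$ is bounded and $\|H_2\|\le\|H_2^*\|$. Also $\|H_1\|+\|H_2^*\|\to0$ as $M\to\infty$, because $K_2^*$ is integrable and $H_2^*\le K_2^*1\{K_2^*>M\}$. By (4.4) it is enough to prove that with probability 1

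$$\limsup f_n^{H_1}\le C\|H_1\|,\qquad\limsup f_n^{H_2}\le C\|H_2^*\|, \tag{4.6}$$

with $C$ independent of $M$.

Let $U_1,U_2,\dots$ be independent and uniform on $B$, and put
$$\tau_i(H)=P\{H(U_1)+\dots+H(U_{2^i})>2^{i+1}\|H\|/v\}.$$
This is 0 if $\|H\|=0$. In any case, Lemma 4.1 and (4.3) give

$$\sum_i2^iw_i\tau_i(H_1)<\infty,\qquad\sum_iw_i\tau_i(H_2^*)<\infty. \tag{4.7}$$

Let $j$ be large and of level $i$, and let $r\le4r_j$. The density of $Z_1/r$ on $B$ is at most $2br^p$. So $S_H(2N,r)$ is stochastically smaller than a sum of terms $H(U_l)$ whose number is an independent binomial variable with mean at most $4^{p+1}k_j$. Put $Q=4^{p+2}$. The number of terms exceeds $Q2^i$ with probability at most $e^{-ck_j}$. Splitting $Q2^i$ terms into $Q$ equal groups, we get

$$P\{S_H(2N,r)>2Qk_j\|H\|/v\}\le e^{-ck_j}+Q\tau_i(H). \tag{4.8}$$

For $H_1$, use Lemma 3.1 with $r_-=r_j/4$, $r_+=4r_j$ and $G=(2Q4^pb\|H_1\|,\infty)$. In this range $nr^p\ge4^{-p}k_j/(bv)$, so (4.8) bounds the integrand. Since $2NF(r_+)\le Ck_j$, the resulting bound is $Ck_j\{e^{-ck_j}+\tau_i(H_1)\}$. This is summable over $j$ by (1.4) and (4.7). With (4.5), the first half of (4.6) follows.

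For $H_2$, note that $H_2\le H_2^*$ almost everywhere and that $Z_{l'}/|Z_l|$ has a density when $l'\ne l$. With probability 1, therefore, $S_{H_2}(n,R_n)\le S_{H_2^*}(n,R_n)$ for all $n$. Under (4.5), each point $Z_l/R_n$ in $B$ lies on the same segment as one of the points $Z_l/(2^mr_j)$, $|m|\le2$. Since $H_2^*$ is constant on segments,
$$S_{H_2}(n,R_n)\le\sum_{m=-2}^{2}S_{H_2^*}(2N,2^mr_j),\qquad N\le n\le2N .$$
By (4.8), (4.7) and (1.4), the right side is eventually at most $10Qk_j\|H_2^*\|/v$. With (4.5), this proves the second half of (4.6). ∎

PROOF OF COROLLARY 1.1. Initial terms of $\{k(n)\}$ are irrelevant, so we may take the sequence to be regular. Condition (1.4) holds, and $w_h$ lies between constant multiples of $2^{\gamma h}$. By (4.1), condition (1.6) is equivalent to

$$\sum_h2^{\gamma h}\phi(2^h)<\infty. \tag{4.9}$$

If (4.9) holds, Lemma 4.2 gives the stated decomposition. Conversely, if $K=K_1+K_2$, then $K>2t$ forces $K_1>t$ or $K_2>t$. Applying (4.2) to $K_1$, we find
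$$\phi(2t)\le C\big(t^2\lambda\{K_1>t\}+t\lambda\{K_2^*>t\}\big),$$
so the stated integrability implies (4.9).

Any such decomposition implies $K\in L^{1+\gamma}$. Under (1.3) this is also sufficient, because $K^*(u)\le K(u/2)$.

Finally, let $K$ be radially symmetric and bounded near the origin. Then $d_t$ is constant on each dyadic shell, and for large $t$ it vanishes off a fixed finite set of shells. If (4.9) holds, then $\phi(2^h)\to0$, which forces $2^hd_{2^h}\le1$ everywhere for large $h$. By (4.2), $\phi(2^h)\ge c4^h\lambda\{K>2^h\}$ for these $h$, so $K\in L^{2+\gamma}$. For the converse take $K_1=K$. ∎

The last result shows that boundedness cannot simply be dropped from the final assertion of Theorem 1.1, even if all the bandwidth estimators used by Moore and Yackel are strongly consistent. For the uniform kernel, their consistency follows from Theorem 2.1(a).

**THEOREM 4.1.** *Let $k(n)=[n^{1/2}]$. There is a kernel $K$, belonging to $L^q$ for all $1\le q<2$, with the following property. If $f$ is continuous and positive at $z$, then for every $\alpha>0$ the estimator $\hat f_n(z)$ with $r(n)^p=\alpha k(n)/n$ is strongly consistent, but $\limsup f_n(z)>f(z)$ with probability* 1.

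PROOF. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and let $y_n=p^{-1}\log(k(n)/n)$. By Dirichlet's theorem on simultaneous approximation, for each $s\ge1$ there is an integer $t_s\ge10$ with $\langle t_sy_n\rangle\le4^{-s}$ for all $n\le16^s$. Put
$$E_s=\{u:\tfrac12<|u|<1,\ \langle t_s\log|u|\rangle\le4^{-s}\}.$$
The measure $\lambda(E_s)$ lies between constant multiples of $4^{-s}$. Let $K=c_0\sum_s2^s1_{E_s}$, where $c_0$ normalizes the integral, and redefine $K$ as 0 on the null set where the sum is infinite.

By Minkowski's inequality, $K\in L^q$ for $q<2$. On the other hand, $\int K^2\ge c_0^2\sum4^s\lambda(E_s)=\infty$. Since $K$ is radially symmetric and vanishes near the origin, Corollary 1.1 and Theorem 1.2 give the assertion about $f_n$.

Now let $j$ be large and $4^j\le n<4^{j+1}$. Then $r(n)^p$ is of exact order $2^{-j}$, and $nr(n)^p$ is of exact order $2^j$. Let $H_j$ be the part of the series for $K$ with $s\le3j/4$. It is bounded by $C2^{3j/4}$, and $\|H_j\|\to1$. By continuity of $f$ at $z$ and Bernstein's inequality,
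$$P\{|\hat f_n^{H_j}-b|>\varepsilon\}\le2\exp(-c2^{j/4}),$$
which is summable over $n$.

It remains to show that eventually no observation falls in the other sets. Suppose that $Z_i/r(n)\in E_s$ for some $n$ in this range and some $s>3j/4$. Then $n\le16^s$, so
$$\big\langle t_s(\log|Z_i|-p^{-1}\log\alpha)\big\rangle\le2\cdot4^{-s}.$$
Also $\log|Z_i|$ lies in an interval of bounded length, depending on $j$ but not on $n$, on which its density is at most $C2^{-j}$. For given $i$ and $s$, these two conditions hold together with probability at most $C2^{-j}4^{-s}$. Summing over $i<4^{j+1}$ and $s>3j/4$ gives $C2^{-j/2}$, which is summable over $j$. With probability 1, therefore, $\hat f_n=\hat f_n^{H_j}$ for all large $n$, and so $\hat f_n\to b$. ∎
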